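# Local Optima of Mean-Variance Markov Decision Processes and the Arithmetic of Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo mean method of Xia and Yu reduces mean-variance optimization in a finite-horizon Markov decision process (MDP) to a nonconcave problem in one variable, and their algorithm stops at a local optimum. We ask how much the worst local optimum loses when the horizon $T$ is long. The answer depends on the arithmetic of the rewards. Consider a time-homogeneous MDP with $N$ states and positive transition probabilities. If $N\ge3$, then for almost every reward function and every risk aversion $\lambda>0$, the loss is at most $T^{5/2-N+o(1)}$. Thus all local optima are global up to a vanishing additive error, with no convexity assumption. For nondegenerate integer state rewards, the loss diverges and undergoes a phase transition. It is asymptotic to $c(\lambda)\sqrt{T/\log T}$ below a critical risk aversion and is linear in $T$ above it. We identify the threshold and both constants, and compute them in a two-state example.

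## 1 Introduction

The criterion of Markowitz (1952) subtracts a multiple of the variance from the mean. Applied to the accumulated reward of an MDP, it does not obey the dynamic programming principle (Sobel, 1982). Xia and Yu (2025) recover dynamic programming by replacing the mean inside the variance with a parameter, the pseudo mean. Their algorithm updates the policy and the pseudo mean in turn. They prove local convergence, and global convergence for linear models on convex spaces. Their inventory experiment has several local optima with nearly equal values, and they suggest that a local optimum may be adequate in practice. This raises two questions: what creates these local optima, and how bad can they be?

One line of related research develops the same decomposition. It includes the embedding of Li and Ng (2000), the pseudo variance of Xia (2016), and the policy iteration of Zhang et al. (2021). For the steady-state criterion, Xia and Ma (2023) find a global optimum by eliminating dominated ranges of the pseudo mean. These works do not quantify the loss of a local optimum in a general finite-horizon MDP.

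A second line concerns complexity. Mannor and Tsitsiklis (2011) prove that the finite-horizon problem is NP-hard and give pseudopolynomial approximations. Piribauer et al. (2022) prove EXPTIME-hardness for variance-penalized shortest paths. These worst-case results leave open what happens to a fixed MDP as its horizon grows.

A third line concerns limit theorems. The distinction between lattice and nonlattice sums is classical (Esseen, 1945), and Diophantine conditions give sharper error terms (Breuillard, 2005; Bobkov, 2018). Yu et al. (2015) use central limit approximations to evaluate the risk of stationary policies. Optimal mean-variance policies, however, react to the accumulated reward, and such feedback can destroy local limit behavior (Alexander, 2013; Gurel-Gurevich et al., 2014).

We study the largest loss $\Gamma_T$ of a fixed point of the algorithm of Xia and Yu. Write $g_+$ and $g_-$ for the largest and smallest long-run average rewards. Under the assumptions of Section 2, our results are as follows.

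| Rewards | Loss $\Gamma_T$ |
|---|---|
| almost all, $N\ge3$ | at most $T^{5/2-N+o(1)}$ |
| nonlattice | $o(\sqrt{T/\log T})$, with no better general rate |
| lattice, $\lambda<\lambda_c$ | $(c(\lambda)+o(1))\sqrt{T/\log T}$, with $c(\lambda)>0$ |
| lattice, $\lambda>\lambda_c$ | $(g_+-g_-+o(1))\,T$ |

The paper makes three contributions. First, it gives an asymptotic global guarantee that holds for every initialization and needs no convexity. Second, it traces poor local optima to a periodic term in the optimal value function, which determines a sharp threshold in $\lambda$. Third, it shows that for nonlattice rewards the number of iterations from an interior start is linear in $T$, and finds the constant. To our knowledge, these are the first results linking the quality of local optima in this problem to the arithmetic of the rewards.

Section 2 sets out the model. Section 3 describes the outer objective, and Section 4 derives the consequences for the algorithm. Section 5 contains two examples, and Section 6 concludes. The theorems are proved in the Appendix.

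## 2 Problem Formulation

Consider a time-homogeneous MDP with a set $\mathcal S$ of $N$ states, finite action sets $\mathcal A(s)$, transition probabilities $P(s'|s,a)$ and rewards $r(s,a)$. Fix an initial state $s_0$ and a risk aversion $\lambda>0$. Let $R_{0:T}=\sum_{t<T}r(s_t,a_t)$. For a policy $u$, put $\mu^u=\mathbb E^u_{s_0}R_{0:T}$ and
$$
J_T^u=\mu^u-\lambda\operatorname{Var}^u_{s_0}(R_{0:T}),\qquad
\hat J_T^u(y)=\mathbb E^u_{s_0}\big[R_{0:T}-\lambda(R_{0:T}-y)^2\big]=J^u_T-\lambda(y-\mu^u)^2 .
$$
Let $J_T^*$ and $\hat J_T^*(y)$ be the maxima over $u$, so that $J_T^*=\max_y\hat J_T^*(y)$. History-dependent deterministic policies attain both maxima (Xia and Yu, 2025, Theorems 2 and 3). We use only this finite class.

**Definition 1.** A pair $(u,y)$ is a *fixed point* if $y=\mu^u$ and $\hat J_T^u(y)=\hat J^*_T(y)$. The *loss* is
$$
\Gamma_T=\max\{J_T^*-J_T^u:\ (u,y)\text{ is a fixed point}\}. \tag{1}
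$$

If $y$ is a local maximum of $\hat J_T^*$, every policy optimal at $y$ has mean $y$, because its parabola touches $\hat J_T^*$ from below. Local maxima therefore give fixed points. All our lower bounds are witnessed by local maxima, so the results are unchanged if (1) is restricted to them.

Write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. When $P$ is positive, the average reward equations
$$
g_++h_+(s)=\max_a\{r(s,a)+Ph_+(s,a)\},\qquad g_-+h_-(s)=\min_a\{r(s,a)+Ph_-(s,a)\} \tag{2}
$$
have solutions, unique up to additive constants in $h_\pm$ (Puterman, 1994, Chapter 8).

**Assumption 1.** All transition probabilities are at least $p>0$, and some state has two or more actions. At each state, the maximum and minimum in (2) are attained by unique actions $d_+(s)$ and $d_-(s)$. Neither $r(s,d_+(s))$ nor $r(s,d_-(s))$ is constant in $s$.

This assumption is in force throughout. For a positive kernel with a choice of actions, it excludes only finitely many hyperplanes of rewards $r(s,a)$ (Appendix A.4). It implies $g_-<g_+$. Let $v_\pm$ be the stationary mean under $d_\pm$ of $\operatorname{Var}(h_\pm(s_{t+1})\mid s_t)$. This is the asymptotic variance per stage (Mandl, 1971). It is positive because $h_\pm$ is not constant.

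**Definition 2.**

(i) The rewards are *lattice* if $r(s,a)=r(s)$ and the differences $r(s)-r(s')$ generate a group $b\mathbb Z$ with $b>0$.

(ii) They are *nonlattice* in either of two cases: $r(s,a)=r(s)$ and the differences generate a dense subgroup of $\mathbb R$; or $N\ge3$ and the numbers $r(s,a)$ are linearly independent over $\mathbb Q$.

(iii) Let $\alpha>0$. Nonlattice rewards are *$\alpha$-Diophantine* if, for some $c>0$ and all large $\theta$,
$$
\chi(\theta):=\max_{s,s'}\big\|\theta\big(r(s,d_+(s))-r(s',d_+(s'))\big)\big\|\ge c\,\theta^{-\alpha},
$$
where $\|\cdot\|$ is the distance to the nearest integer.

Cases (i) and (ii) cover all nonconstant state rewards. In case (i) we normalize $\min r=0$ and $b=1$. Adding a constant to $r$ does not change $\Gamma_T$, and dividing $r$ by $b$ replaces $(\lambda,\Gamma_T)$ by $(\lambda b,\Gamma_T/b)$.

Positive constants $c,C$ may depend on the MDP and other fixed parameters, but not on the horizon. Estimates are for large horizons and are uniform in the state.

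## 3 Optimization Landscape

Completing the square turns the inner problem into that of steering the total reward to a target $z$, as in Li and Ng (2000). Define $W_n(s,z)=\min_u\mathbb E_s^u(z-R_{0:n})^2$. Then $W_0(s,z)=z^2$ and
$$
W_n(s,z)=\min_a\sum_{s'}P(s'|s,a)\,W_{n-1}(s',z-r(s,a)). \tag{3}
$$
With $z=y+1/(2\lambda)$, we have
$$
\hat J_T^*(y)=-\Psi_T(z)-\frac1{4\lambda},\qquad \Psi_T(z):=\lambda W_T(s_0,z)-z. \tag{4}
$$

The function $W_n(s,\cdot)$ is a minimum of finitely many parabolas, and $W_n(s,z)-z^2$ is concave. Call $q$ a *slope* at $z$ if $q=2(z-\mathbb E_s^uR_{0:n})$ for a minimizing policy $u$. The one-sided derivatives are slopes, and every slope lies between them and satisfies
$$
W_n(s,z+t)\le W_n(s,z)+qt+t^2,\qquad t\in\mathbb R. \tag{5}
$$
At a fixed point, $1/\lambda$ is a slope of $W_T(s_0,\cdot)$. We can therefore locate fixed points by estimating slopes.

Let $Z$ be standard normal and $\Phi(\tau,x)=\mathbb E(x+\sqrt\tau Z)_+^2$. Define
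$$
G_T^+(z)=\Phi(v_+T,z-g_+T),\qquad G_T^-(z)=\Phi(v_-T,g_-T-z),\qquad G_T=G_T^++G_T^- .
$$
The function $G_T$ is strictly convex. Define $\zeta_T$ by $G_T'(\zeta_T)=1/\lambda$, and put $\ell_T=\sqrt{v_+T/\log T}$. Normal tail estimates give, locally uniformly in $x$,
$$
\zeta_T=g_+T-(1+o(1))\sqrt{v_+T\log T},\qquad \lambda G_T'(\zeta_T+\ell_Tx)\to e^x. \tag{6}
$$

The first theorem needs no arithmetic condition.

**Theorem 1.** *For all $s$ and $z$,*
$$
|W_T(s,z)-G_T(z)|\le C\big(1+|G_T'(z)|\log^2T\big).
$$

An error of order one can still create many local optima. The next theorem resolves this finer scale.

**Theorem 2.** *Let $q$ be any slope of $W_T(s,\cdot)$ at $z$, and let $\kappa=G_T'(z)$.*

*(i) For nonlattice rewards, $|q-\kappa|=o(1+|\kappa|)$, uniformly in $z$.*

*(ii) For lattice rewards, $|q-\kappa|\le1+o(1+|\kappa|)$, uniformly in $z$. Moreover, there is a nonconstant function $\varphi$ of period one, with $\varphi(z)-z^2$ concave, such that*
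$$
W_T(s,z+t)-W_T(s,z)=\kappa t+\varphi(z+t)-\varphi(z)+o(1) \tag{7}
$$
*uniformly for bounded $\kappa$ and $t$. It is the increasing limit*
$$
\varphi(z)=\lim_{n\to\infty}\ \min_{s\in\mathcal S,\,k\in\mathbb Z}W_n(s,z+k). \tag{8}
$$

**Remark 1.** The function $\varphi$ does not depend on $\lambda$. Put $\rho_+=\operatorname{ess\,sup}\varphi'$ and $\rho_-=-\operatorname{ess\,inf}\varphi'$. Both are positive, because $\varphi$ is periodic and nonconstant. Both are at most one, by the analogue of (5) with $t=\pm1$.

## 4 Algorithm

The algorithm of Xia and Yu iterates
$$
y^{(k)}=\mu^{u^{(k)}},\qquad u^{(k+1)}\in\arg\max_u\hat J_T^u(y^{(k)}). \tag{9}
$$
We allow arbitrary tie-breaking, which covers their extra step at break points. For nonlattice rewards the iteration approaches the optimum, but slowly.

**Theorem 3.** *Suppose the rewards are nonlattice.*

*(i) All fixed points satisfy $y=\zeta_T+o(\ell_T)$, and $\Gamma_T=o(\ell_T)$.*

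*(ii) If $y^{(0)}/T\to g_0\in(g_-,g_+)$, then the first $k$ with $J_T^{u^{(k)}}\ge J_T^*-\sqrt T$ equals $(2\lambda+o(1))(g_+-g_0)T$.*

A Diophantine condition makes the loss much smaller.

**Theorem 4.** *(i) For $\alpha$-Diophantine rewards, the pseudo means of all fixed points lie in an interval of length at most $T^{1/2-1/(2\alpha)+o(1)}$, and*
$$
\Gamma_T\le T^{1/2-1/\alpha+o(1)}.
$$

*(ii) Fix a positive kernel with $N\ge3$ and a choice of actions at some state. For Lebesgue almost every reward function $r(s,a)$, Assumption 1 holds and, for every $\lambda>0$,*
$$
\Gamma_T\le T^{5/2-N+o(1)}\longrightarrow0 .
$$
*The same holds for almost every state reward $r(s)$, provided distinct actions at a state have distinct transition laws.*

For $N\ge4$ and almost all rewards, even the distance between the pseudo means of any two fixed points tends to zero. Lattice rewards behave very differently.

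**Theorem 5.** *Suppose the rewards are lattice. Put $\lambda_c=1/\rho_+\in[1,\infty)$ and $f(x)=x-\log(1+x)$.*

*(i) If $\lambda<\lambda_c$, then*
$$
\Gamma_T/\ell_T\to\max\{f(-\lambda\rho_+),f(\lambda\rho_-)\}>0 .
$$

*(ii) If $\lambda>\lambda_c$, then $\Gamma_T/T\to g_+-g_-$. If in addition $y^{(0)}/T\to g_0\in(g_-,g_+)$, then all iterates of (9) remain within $O(1)$ of $y^{(0)}$.*

Above the threshold, the algorithm can thus stop at essentially any attainable average reward. Approximation by lattice rewards also shows that Theorem 3(i) is sharp.

**Theorem 6.** *Fix $\lambda$, a kernel as in the last sentence of Theorem 4, and a positive sequence $\varepsilon_T\to0$. There is a residual set of nonlattice state rewards for which $\Gamma_T>\varepsilon_T\sqrt{T/\log T}$ for infinitely many $T$.*

**Remark 2.** Theorem 4 is consistent with NP-hardness. It fixes the MDP and lets $T$ grow, and it does not bound the cost of solving the inner problem.

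## 5 Application Examples

### 5.1 A Machine with Two Output Levels

A machine produces $r(s)=s\in\{0,1\}$ units per period. Its operator chooses the probability that the next state is $1$, either $\beta$ or $1-\beta$, where $1/2<\beta<1$. Assumption 1 holds with $h_\pm=r$, $g_+=\beta$, $g_-=1-\beta$ and $v_+=\beta(1-\beta)$.

Here $W_T(s,z)=V_{T-1}(z-s-(T-1)/2)$, where $V_0(x)=x^2$ and
$$
V_{n+1}(x)=\min_\pm\big\{\beta V_n(x\mp\tfrac12)+(1-\beta)V_n(x\pm\tfrac12)\big\}.
$$
On each coset of $\mathbb Z$, $V_n$ is nondecreasing in $|x|$, so it is optimal to favor the step toward zero. This follows by induction. Distinct points of a coset satisfy $|x|+|x'|\ge1$, so both inward and outward steps preserve the order of their absolute values.

Let $0<\theta<1/2$ and $\omega=(1-\beta)/\beta$. By detailed balance, the limit law of this walk on $\theta+\mathbb Z$ gives mass $(1-\omega)\omega^{2k}$ to $\theta+k$ and mass $(1-\omega)\omega^{2k+1}$ to $\theta-1-k$, for $k\ge0$. Its mean is $\theta-\beta(1-\beta)$. Geometric tails give convergence of second moments, so (7) and symmetry yield
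$$
\varphi(\theta)=\text{const}+\big(\|\theta\|-\beta(1-\beta)\big)^2,\qquad
\lambda_c=\frac1{\beta^2+(1-\beta)^2}.
$$
For $\beta=3/4$ the threshold is $8/5$. At $\lambda=2$, Theorem 5 gives $\Gamma_T\sim T/2$. At $\lambda=1$, it gives
$$
\Gamma_T\sim\frac{\sqrt3}4\Big(\log\frac83-\frac58\Big)\sqrt{T/\log T}.
$$

### 5.2 A Machine with Three Output Levels

Now let the outputs be $0,1,\xi$, with $\xi>1$. The operator chooses the next-state law $(\frac14,\frac14,\frac12)$ or $(\frac12,\frac14,\frac14)$. Assumption 1 again holds with $h_\pm=r$.

For $\xi=\sqrt2$, the rewards are $1$-Diophantine because $\|k\sqrt2\|\ge c/k$. Hence $\Gamma_T\le T^{-1/2+o(1)}$ for every $\lambda$. If $\xi$ is rounded to any rational number greater than one, then $\Gamma_T\sim\xi T/4$ for all sufficiently large $\lambda$. Arbitrarily fine rounding can therefore turn a vanishing loss into a linear one.

## 6 Conclusion

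For MDPs with positive transitions and at least three states, the suggestion that local optima are good enough is correct over long horizons for almost all rewards. It fails for lattice rewards, where a periodic term creates local optima whose loss has a sharp transition in $\lambda$.

We have not determined the loss at $\lambda=\lambda_c$, and we do not claim that the exponent in Theorem 4 is optimal. Action-dependent lattice rewards and kernels with zero entries, both present in the inventory model of Xia and Yu, are not covered.

## Appendix A. Proof of Theorems

Write $L=\log T$ and $\bar g=(g_++g_-)/2$. Along a trajectory with target $z$, let $z_n=z-R_{0:T-n}$ be the remaining target when $n$ stages are left. Put
$$
\gamma(s,a)=g_++h_+(s)-r(s,a)-Ph_+(s,a).
$$
This is zero for $a=d_+(s)$ and at least some $\gamma_0>0$ otherwise. By (2), the expected $n$-stage reward of every policy lies in $[g_-n-C,\,g_+n+C]$.

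### A.1 Proof of Theorem 1

We first collect properties of $\Phi$. Let $w=x/\sqrt\tau$, and let $\mathfrak n$ be the standard normal density. We have $\Phi_\tau=\Phi_{xx}/2$ and $\Phi_{xxx}=2\mathfrak n(w)/\sqrt\tau$. As $w\to-\infty$,
$$
\Phi\sim2\tau\,\mathfrak n(w)/|w|^3,\qquad \Phi_x\sim2\sqrt\tau\,\mathfrak n(w)/w^2,\qquad \Phi_{xx}\sim2\,\mathfrak n(w)/|w|.
$$
Set $M=\Phi_x+T^{-3}$. Treating $w\ge-4\sqrt L$ and $w<-4\sqrt L$ separately gives, for $1\le\tau\le T^2$,
$$
\Phi_x\le C(L/\tau)^{1/2}(\Phi+T^{-3}),\qquad |\partial_x^j\Phi_x|\le C(L/\tau)^{j/2}M\quad(j=1,2,3). \tag{10}
$$
In particular,
$$
|\partial_x\log M|\le C\sqrt{L/\tau},\qquad|\partial_\tau\log M|\le CL/\tau. \tag{11}
$$
At each $z$, one of $G_T^\pm$ is $O(e^{-cT})$ together with its first two derivatives. The same tail estimates show that
$$
\begin{aligned}
|G_T'(z)|=O(1)&\ \Longrightarrow\ g_-T<z<g_+T\ \text{ and }\ G_T(z)=O(\ell_T),\\
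c\le G_T'(z)\le C&\ \Longrightarrow\ G_T''(z)/G_T'(z)=(1+o(1))/\ell_T .
\end{aligned} \tag{12}
$$
In the second case $w\sim-\sqrt L$. This and integration of the last relation give (6).

**Lemma 1.** *Let $E_T(z)=CL^2|(G_T^+)'(z)|+C/T$. For every policy $u$,*
$$
\mathbb E^u_s(z-R_{0:T})_+^2\ge G_T^+(z)-E_T(z),\qquad
\mathbb E^{d_+}_s(z-R_{0:T})_+^2\le G_T^+(z)+E_T(z).
$$
*The same statements hold for $(R_{0:T}-z)_+^2$, with $G_T^-$ and $d_-$.*

*Proof.* We use Lindeberg's method with a moving shift. The second pair of statements follows from the first by changing the sign of the rewards.

Let $k\ge0$ solve the Poisson equation
$$
v_++k(s)=\operatorname{Var}_{P(\cdot|s,d_+(s))}(h_+)+Pk(s,d_+(s)).
$$
Take constants $B\ge1$ and $K\ge B^2$. At state $s$ with $n$ stages left, set
$$
X=z_n-g_+n-h_+(s),\qquad \tau=v_+n+k(s)+KL,\qquad \epsilon_n^2=\frac L{v_+n+KL}.
$$
The one-step increments $\Delta X$ and $\Delta\tau$ are bounded independently of $B$ and $K$. Conditionally on the past and the action, $\mathbb E\Delta X=\gamma(s,a)$. Under $d_+$, also $\mathbb E[(\Delta X)^2+\Delta\tau]=0$.

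Let $b_n=b_0+B\sum_{j=1}^n\epsilon_j^2$ and $F=\Phi(\tau,X-b_n)$, with $b_0$ chosen below. Since $B\epsilon_n^2\le\epsilon_n\le K^{-1/2}$, Taylor's formula with (10) and (11) gives
$$
\mathbb E\Delta F=B\epsilon_n^2\Phi_x+O(\epsilon_n^2M)\quad\text{under }d_+,\qquad
\mathbb E\Delta F\ge\gamma_0\Phi_x-C\epsilon_nM\quad\text{otherwise}.
$$
The error constants are independent of $B$ and $K$. Choosing $B$ and then $K$ large gives $\mathbb E\Delta F\ge-CT^{-3}$ for every action. Likewise, under $d_+$ the expected increment of $\Phi(\tau,X+b_n)$ is at most $CT^{-3}$.

Choose $b=O(L)$ so that $\Phi(\tau',1-b)\le T^{-2}$ for $\tau'\le(K+1)L$. For such $\tau'$, Minkowski's inequality yields
$$
\Phi(\tau',x-b)\le\big((x-1)_++T^{-1}\big)^2\le x_+^2+T^{-2}. \tag{13}
$$
Take $b_0=b+\max|h_+|$, so that $b_T=O(L^2)$. Sum the increments of $F$, apply (13) at the terminal stage, and use that $\Phi$ increases in both arguments. This gives
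$$
\mathbb E^u(z_0)_+^2\ge G_T^+(z-CL^2)-CT^{-2}.
$$
For $d_+$, use $(z_0)_+^2\le\Phi(\tau,X+b_0)$ at the terminal stage. At the initial stage, apply (13) to $\Phi(v_+T+\tau',x)=\mathbb E\,\Phi(\tau',x+\sqrt{v_+T}Z)$. This gives
$$
\mathbb E^{d_+}(z_0)_+^2\le G_T^+(z+CL^2)+CT^{-2}.
$$
By (11), the shifts $\pm CL^2$ cost at most $E_T(z)$. ∎

Define the *steering policy* to use $d_+$ when $z_n\ge\bar gn$ and $d_-$ otherwise. Let $\mathcal E$ be the event that both $z_n\ge\bar gn$ and $z_n<\bar gn$ occur among $0\le n\le T$.

**Lemma 2.** *Under the steering policy, $\mathbb P(\mathcal E,\ |z_0|>x)\le Ce^{-cx}$ for $x\ge0$, uniformly in $T$ and $z$.*

*Proof.* On $\mathcal E\cap\{z_0>x\}$, let $j+1$ be the smallest index with $z_{j+1}<\bar g(j+1)$. The last $j$ stages use $d_+$ and earn at most $\bar gj+C-x$. Over these stages, the martingale differences $h_+(s_{t+1})-Ph_+(s_t,a_t)$ therefore sum to at most $-(g_+-\bar g)j-x+C$. For large $x$, Azuma's inequality bounds the probability of this by $e^{-c(j+x)}$. Sum over $j$. The other tail is symmetric. ∎

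Adding the two lower bounds of Lemma 1 gives the lower bound in Theorem 1. For the upper bound, use the steering policy and suppose by symmetry that $z\ge\bar gT$. The event $\mathcal E$ contributes $O(1)$ to $\mathbb Ez_0^2$. Outside $\mathcal E$, the policy coincides with $d_+$ and $z_0\ge0$. Thus $W_T(s,z)\le C+\mathbb E_s^{d_+}(z-R_{0:T})_+^2$, and Lemma 1 finishes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *For nonlattice rewards and $\varepsilon>0$, there is an $m$ with the following property. For every initial state and every $m$-stage policy, two state sequences with the same final state have values of $R_{0:m}$ differing by a number in $(0,\varepsilon]$. For lattice rewards, the same holds with difference exactly one.*

*Proof.* For state rewards, each element of the group generated by the differences is a difference of two reward sums of equal length. In the remaining case, fix $s_m$. The intermediate states have at least $\binom{m+1}2$ possible count vectors. These give distinct total rewards, by linear independence. All totals lie in an interval of length $O(m)$, so two are within $O(1/m)$ of each other. ∎

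**Slope estimates.** Fix $z_*$, and let $\kappa=G_T'(z_*)$. Suppose first that $|\kappa|\ge L^4$. By (5), (11), Theorem 1 and convexity of $G_T$,
$$
qt\ge\kappa t-CL^2|\kappa|-t^2\qquad\text{for }t=\pm L^3 .
$$
Hence $|q-\kappa|=o(|\kappa|)$.

Now suppose $|\kappa|\le L^4$, and put $U_n(s,z)=W_n(s,z)-\kappa z$. In the region $0\le T-n\le T^{1/5}$, $|z-z_*|\le T^{1/5}$, (11) gives $G_n'(z)=\kappa+O(L^5T^{-3/10})$. By Theorem 1, each $U_n(s,\cdot)$ has oscillation at most $\Lambda=CL^6$ there.

For $0\le j\le L+1$, define the subregions
$$
Q_j=\{(n,z):0\le T-n\le jT^{1/6},\ |z-z_*|\le(\max|r|+2)\,jT^{1/6}\}.
$$
Let $\omega_j$ be the supremum of $|q-\kappa|$ over all states and all slopes in $Q_j$. By (5), $\omega_j\le\Lambda+1$.

We use the coupling of Mineka (1973). Related couplings give regularity for dynamic programming equations in Luiro and Parviainen (2018).

Consider nonlattice rewards, and fix $\varepsilon\le1/4$ and $m$ from Lemma 3. Start two copies at the same state, with $n$ stages left and targets $z,z'$. Both use the first $m$ stages of an optimal policy for $z$. Each of the two sequences in Lemma 3 has probability at least $p^m$. With probability $p^m$ each, assign these sequences to the two copies in the two possible orders. Otherwise assign both copies the same sequence.

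Both marginals are correct, and the copies end in the same state. Repeat with the remaining targets. The difference $Y$ of the targets is a martingale. Its steps have size at most $\varepsilon$. Their conditional variances are at least $c_\varepsilon>0$, since there are finitely many $m$-stage policies. By (3), the value of $U$ at the second copy minus its value at the first is a submartingale.

Suppose $|z-z'|\le1$. Stop when $|Y|\le\varepsilon$, or after $k=\lfloor T^{1/6}/m\rfloor$ blocks. The martingale cannot jump over $[-\varepsilon,\varepsilon]$. By optional stopping, $|Y|$ reaches a level $A>1$ first with probability at most $1/A$. The expected number of blocks before $|Y|$ leaves $(\varepsilon,A)$ is at most $(A+1)^2/c_\varepsilon$. With $A=k^{1/3}$, the probability of ending with $|Y|>\varepsilon$ is thus $O_\varepsilon(T^{-1/18})$.

If $(n,z)\in Q_j$, both copies stay in $Q_{j+1}$. Applying the submartingale inequality in both orders gives
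$$
|U_n(s,z+t)-U_n(s,z)|\le\varepsilon\omega_{j+1}+O_\varepsilon(\Lambda T^{-1/18}),\qquad|t|\le1 .
$$
Now (5) with $t=\pm\sqrt\varepsilon$ yields $\omega_j\le\sqrt\varepsilon\,\omega_{j+1}+2\sqrt\varepsilon$ for large $T$. Therefore
$$
\omega_0\le4\sqrt\varepsilon+2^{-\lfloor L\rfloor}(\Lambda+1).
$$
As $\varepsilon$ is arbitrary, part (i) follows.

For lattice rewards, start the same coupling with $Y=\pm1$, use steps in $\{0,\pm1\}$, and stop at $Y=0$. This gives
$$
W_T(s,z\pm1)-W_T(s,z)=\pm G_T'(z)+o(1)\qquad\text{uniformly for }|G_T'(z)|\le L^4. \tag{14}
$$
Together with (5), this proves the slope bound in part (ii). The rest of part (ii) takes four steps.

**Step 1: construction of $\varphi$.** Let $\varphi_n(z)$ be the minimum in (8). By (3), $\varphi_n$ increases with $n$. It is uniformly bounded, by Theorem 1 near $z=\bar gn$. Each $\varphi_n(z)-z^2$ is an infimum of affine functions. Thus $\varphi(z)-z^2$ is concave and $\varphi$ is continuous. Dini's theorem gives $\eta_n:=\sup(\varphi-\varphi_n)\to0$.

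By (10), $|G_n'|\le C\sqrt{\log n/n}\,(G_n+1)$. Theorem 1 then gives $G_n\le2W_n+C$ for large $n$. Using (11), we obtain
$$
W_n(s,z)\le n^{1/4}\ \Longrightarrow\ |G_n'|\le n^{-1/5}\ \text{ on }[z-1,z+1]. \tag{15}
$$

**Step 2: small slopes.** We claim that
$$
W_n(s,z)=G_n(z)+\varphi(z)+o(1)\qquad\text{uniformly for }|G_n'(z)|\le n^{-1/5}. \tag{16}
$$
In this region the errors in Lemma 1 are $o(1)$. Bounded changes of $n$ and $z$ also change $G_n^\pm(z)$ by $o(1)$.

Fix $j$. We have $W_j(s,x)\ge\varphi_j(x)$ and $W_j(s,x)\ge(|x|-j\max|r|)_+^2$. Since $\varphi_j$ is bounded, there is a $C_j$ with
$$
W_j(s,x)\ge\varphi_j(x)+(|x|-C_j)_+^2 .
$$
Apply this with $j$ stages left, and apply Lemma 1 to the first $n-j$ stages. The rewards are integers, so $W_n(s,z)\ge\varphi_j(z)+G_n(z)-o(1)$.

For the upper bound, take $x^*\in z+\mathbb Z$ and $s^*$ with $W_{j+1}(s^*,x^*)=\varphi_{j+1}(z)$, and put $x=x^*-r(s^*)$. In (3), each term $W_j(s',x)$ is at least $\varphi_j(z)$ and has weight at least $p$. Hence
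$$
W_j(s',x)\le\varphi(z)+\eta_j/p\qquad\text{for all }s'.
$$
In particular, $|x|$ is bounded in terms of $j$. By (15), (11) and (14), for each fixed integer $k$ we have $W_j(s',x+k)\le\varphi(z)+o_j(1)$. Here $o_j(1)\to0$ as $j\to\infty$, uniformly in $z$. Minkowski's inequality also gives $W_j(s',x+k)\le(|k|+C)^2$ for all $k$.

Run the steering policy with horizon $n-j$ and target $z-x$. Its final residual $D$ is an integer, and
$$
W_n(s,z)\le\mathbb E\,W_j(s_{n-j},x+D).
$$
By Lemma 2, the event $\mathcal E$ contributes at most $\varphi(z)+o_j(1)$, uniformly in $n$. If the policy starts with $d_+$, the complement contributes at most $\mathbb E^{d_+}(D+C)_+^2\le G_n(z)+o(1)$. The other case is symmetric. Letting $n\to\infty$ and then $j\to\infty$ proves (16).

**Step 3: bounded slopes.** Suppose $G_T'(z)=O(1)$. Follow an optimal policy until $n=\lfloor\sqrt T\rfloor$ stages are left, and write $W=W_n(s_{T-n},z_n)$. By Jensen's inequality,
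$$
W\ge W^\circ:=(z_n-g_+n-C)_+^2+(g_-n-C-z_n)_+^2 .
$$
Lemma 1 at horizon $T-n$, with (10) and (11), gives $\mathbb EW^\circ\ge G_T(z)-CL^2$. Theorem 1 and (12) give
$$
\mathbb EW=W_T(s,z)\le G_T(z)+CL^2=O(\ell_T).
$$
If $W^\circ>0$, then $G_n(z_n)\ge cn$, and so $W\ge c'n$. By Markov's inequality,
$$
\mathbb P(W>n^{1/4})\le\mathbb P(W^\circ>0)+\mathbb P(W-W^\circ>n^{1/4})\le C\ell_T/n+CL^2n^{-1/4}\to0. \tag{17}
$$

For $0<|t|\le1$ and $e=\operatorname{sign}t$, put
$$
A_n(s,z)=W_n(s,z+t)-W_n(s,z)+|t|\,[W_n(s,z-e)-W_n(s,z)].
$$
By (5), $A_n\le2$ everywhere. Using the optimal policy for $z$ at the two shifted targets shows that $A_T(s,z)\le\mathbb EA_n(s_{T-n},z_n)$. By (15), (16) and (17), the right side is at most $\varphi(z+t)-\varphi(z)+o(1)$.

With (14), this is the upper bound in (7). Exchanging $z$ and $z+t$ gives the lower bound. Adding increments extends (7) to bounded $t$.

**Step 4: $\varphi$ is not constant.** Fix a state $s^*$. Since $g_-<g_+$, there is an $n_0$ for which two $n_0$-stage policies from $s^*$ have different means. Then $W_{n_0}(s^*,\cdot)$ is not a single parabola. At some point $\theta$ it therefore has two minimizing policies with different means.

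Take $z\in\theta+\mathbb Z$ with $|z-\bar gT|\le1$, and follow an optimal policy. For every $n\le T$, we have $\mathbb EW_n(s_{T-n},z_n)=W_T(s,z)\le C$. By Markov's and Jensen's inequalities, with probability at least $1/2$,
$$
g_-n-C\le z_n\le g_+n+C. \tag{18}
$$

Put $\bar r=\max r$, so that $0<g_-<g_+<\bar r$. Every integer in $[C,j\bar r-C]$ is a sum of exactly $j$ state rewards. To see this, represent its residue modulo $\bar r$ by a sum of boundedly many rewards, and add copies of $\bar r$ and $0$.

Fix $n$ large, independently of $T$. From any position satisfying (18), some state sequence then leads to state $s^*$ with target $\theta$ and $n_0$ stages left. The optimal trajectory visits this position with probability at least $p^n/2$.

Using either of the two optimal continuations there gives two optimal $T$-stage policies. Their slopes differ by at least a constant $c>0$. By (5), for $t>0$,
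$$
W_T(s,z+t)+W_T(s,z-t)-2W_T(s,z)\le-ct+2t^2 .
$$
By (7), the same inequality holds for $\varphi$ at $\theta$. Its right side is negative for small $t$, so $\varphi$ is not constant. ∎

### A.3 Proof of Theorem 3

Theorem 1 and (6) give, with no arithmetic condition and locally uniformly in $x$,
$$
\Psi_T(\zeta_T+\ell_Tx)-\Psi_T(\zeta_T)=\ell_T\,(e^x-1-x+o(1)). \tag{19}
$$
At a fixed point, $1/\lambda$ is a slope. Theorem 2(i) forces $G_T'(z)=1/\lambda+o(1)$, and hence $z=\zeta_T+o(\ell_T)$. The global optimum is a fixed point too, so (4) and (19) prove part (i). Also $J_T^*=\zeta_T+O(\ell_T)$.

For part (ii), (9) reads
$$
y^{(k+1)}-y^{(k)}=\frac1{2\lambda}-\frac q2,
$$
where $q$ is a slope at $z=y^{(k)}+1/(2\lambda)$. Initially $G_T'(z)=o(1)$. The increments are $1/(2\lambda)+o(1)$ until $z$ reaches $\zeta_T-\sqrt T$. They then lie in $[1/(5\lambda),1/\lambda]$ until $G_T'(z)$ exceeds $1/(2\lambda)$.

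This takes $(2\lambda+o(1))(g_+-g_0)T$ iterations in all. By (19), the next policy has value $J_T^*-O(\ell_T)$. Conversely, $J_T^{u^{(k)}}\le y^{(k)}$, so the required value cannot be reached before $y^{(k)}\ge g_+T-o(T)$. ∎

### A.4 Proof of Theorem 4

Let $I_j=[\zeta_T-j\ell_T,\zeta_T+j\ell_T]$. Fix $z_*\in I_2$, and put
$$
\kappa=G_T'(z_*),\qquad x_*=z_*-g_+T,\qquad m=\lfloor T/L^4\rfloor,\qquad w=\sqrt T/L .
$$
Then $c\le\kappa\le C$. All estimates below are uniform in $z_*$. We write $O(T^{-\infty})$ for a quantity smaller than every power of $1/T$.

**Step 1: optimal policies initially follow $d_+$.** This is a turnpike property in the spirit of Shapiro (1968). Set $\widetilde W_n(s,x)=W_n(s,x+g_+n+h_+(s))$. By (11) and Theorem 2(i), all its slopes are $\kappa+o(1)$ for $T-2m\le n\le T$ and $|x-x_*|\le4w$.

For $n>T-2m$ and $|x-x_*|\le3w$, the value of action $a$ in (3) is therefore
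$$
\kappa\gamma(s,a)+\sum_{s'}P(s'|s,a)\widetilde W_{n-1}(s',x)+o(1). \tag{20}
$$
Let $\mathrm{sp}_n$ be the maximum minus the minimum of $\widetilde W_n(\cdot,x)$. Since $P\ge p$, all the sums in (20) lie in one interval of length $(1-p)\,\mathrm{sp}_{n-1}$. Since $\min_a\gamma(s,a)=0$ at every state,
$$
\mathrm{sp}_n\le(1-p)\,\mathrm{sp}_{n-1}+o(1).
$$
The initial span is $O(T^2)$, so $\mathrm{sp}_n=o(1)$ for $n\ge T-m$. Then (20) shows that $d_+(s)$ is the only optimal action for $n>T-m$ and $|x-x_*|\le3w$.

Under $d_+$, the coordinate $x$ is a martingale with bounded increments. By the maximal form of Azuma's inequality, it moves by more than $w$ within $m$ stages with probability at most $2e^{-cL^2}$. Consequently,
$$
W_T(s_0,z)=\mathbb E^{d_+}_{s_0}W_{T-m}(s_m,z-R_{0:m})+O(T^{-\infty}),\qquad|z-z_*|\le w. \tag{21}
$$

**Step 2: a Fourier estimate.** Let $\nu_j(\cdot)=\mathbb P^{d_+}_{s_0}(R_{0:m}\in\cdot\,,\,s_m=j)$, and write $r_s=r(s,d_+(s))$. The Fourier transform $\hat\nu_j(\theta)$ is an entry of $A_\theta^m$, where
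$$
A_\theta(s,s')=e^{2\pi i\theta r_s}P(s'|s,d_+(s)).
$$
In each entry of $A_\theta^2$, every intermediate state has weight at least $p^2$. Also $|e^{2\pi ix}+e^{2\pi ix'}|\le2-c\|x-x'\|^2$. The absolute row sums of $A_\theta^2$ are thus at most $1-c\chi(\theta)^2$, and
$$
|\hat\nu_j(\theta)|\le e^{-cm\chi(\theta)^2}.
$$
Since $\chi(k\theta)\le k\chi(\theta)$ for positive integers $k$, the Diophantine condition implies $\chi(\theta)\ge c\min(|\theta|,|\theta|^{-\alpha})$ for all $\theta\ne0$.

Fix $0<b<1/(2\alpha)$ and put $\delta=T^{-b}$. Choose a Schwartz probability density $K$ with $K(0)>0$ and Fourier transform supported in $[-1,1]$. Let $K_\delta(t)=K(t/\delta)/\delta$. Fourier inversion gives
$$
\sup|(\nu_j*K_\delta)''|\le C\int_{|\theta|\le1/\delta}\theta^2e^{-cm\chi(\theta)^2}\,d\theta\le Cm^{-3/2}. \tag{22}
$$
Here the range $1\le|\theta|\le1/\delta$ contributes $O(T^{-\infty})$, because $2\alpha b<1$.

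**Step 3: convexity after smoothing.** Put $H=W_T(s_0,\cdot)*K_\delta$, and write $W_{T-m}(j,\cdot)=G_{T-m}+e_j$. All these functions are $O(T^2+z^2)$. By (21) and the rapid decay of $K''$,
$$
H''(z_*)=\sum_j(G_{T-m}''*\nu_j*K_\delta)(z_*)+\sum_j\int e_j(z_*-t)\,(\nu_j*K_\delta)''(t)\,dt+O(T^{-\infty}).
$$
In both terms, the range $|t-g_+m|>3w$ contributes $O(T^{-\infty})$, by Azuma's inequality and the decay of $K$ and $K''$.

On the remaining range, $G''_{T-m}(z_*-t)\ge c/\ell_T$ by (11) and (12). There also $|e_j(z_*-t)|\le CL^2$, by Theorem 1. Since $\sum_j\nu_j*K_\delta$ is a probability density, the first term is at least $c/\ell_T$. By (22), the second is $O(L^2wm^{-3/2})=O(L^7/T)$. Hence
$$
H''\ge c/\ell_T\qquad\text{on }I_2. \tag{23}
$$

**Step 4: removing the smoothing.** The function $V(z)=2z-W_T'(s_0,z)$, defined using right derivatives, is nondecreasing and is $O(T)$. On $I_2$,
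$$
dV*K_\delta=2-H''\le2 .
$$
Since $K_\delta\ge c/\delta$ on $[-c\delta,c\delta]$, the measure $dV$ gives mass $O(\delta+t)$ to each closed subinterval of $I_2$ of length $t$. Every slope $q$ at $z\in I_1$ therefore satisfies
$$
|q-W_T'(s_0,z-t)|\le C(\delta+|t|),\qquad|t|\le\ell_T .
$$
Integrating against $K_\delta$, whose remaining tail is negligible, gives $|q-H'(z)|\le C\delta$.

By Theorem 3, the targets of all fixed points lie in $I_1$. At each of them $|H'-1/\lambda|\le C\delta$. By (23), any two are within $C\delta\ell_T$ of each other. Between them $H'$ is monotone, so $|\Psi_T'|\le C\delta$. It follows that $\Gamma_T\le C\delta^2\ell_T$. Letting $b\uparrow1/(2\alpha)$ proves part (i).

**Step 5: almost every reward.** For each stationary rule $d$, the normalized solution $h_d$ of its Poisson equation is linear in $r$. A tie in (2) implies
$$
r(s,a)+Ph_d(s,a)=r(s,d(s))+Ph_d(s,d(s))
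$$
for some $d$, $s$ and $a\ne d(s)$. For general rewards this linear equation is nontrivial, because $r(s,a)$ appears only once. For state rewards it is nontrivial because the two transition laws differ and $h_d$ ranges over all vectors modulo constants. So Assumption 1 holds outside finitely many hyperplanes. Almost all rewards are also nonlattice.

Fix $d$, label the states $1,\dots,N$, and put $b_i=r(i,d(i))-r(N,d(N))$. Let $\xi_i=b_i/b_1$ for $2\le i\le N-1$, and let $\alpha>1/(N-2)$. The series $\sum_k k^{-\alpha(N-2)}$ converges. By the Borel–Cantelli lemma, for almost every $r$ we have $\max_i\|k\xi_i\|\ge|k|^{-\alpha}$ for all integers $k$ with $|k|$ large.

If $d=d_+$ and $k$ is the integer nearest to $\theta b_1$, then $\max_i\|k\xi_i\|\le C\chi(\theta)$. There are finitely many rules $d$. Hence almost every $r$ is $\alpha$-Diophantine for every $\alpha>1/(N-2)$, and part (ii) follows from part (i). ∎

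### A.5 Proof of Theorem 5

At fixed points, $\kappa=G_T'(z)$ is bounded, by Theorem 2(ii). Combining (5) and (7) for small $t$ of either sign shows that every slope there lies in $[\kappa-\rho_--o(1),\,\kappa+\rho_++o(1)]$. Thus every fixed point satisfies
$$
-\lambda\rho_+-o(1)\le\lambda G_T'(z)-1\le\lambda\rho_-+o(1). \tag{24}
$$

Conversely, suppose integers $k_T$ satisfy $\lambda G_T'(k_T)-1\to x\in(-\lambda\rho_+,\lambda\rho_-)$. By (7), locally uniformly in $t$,
$$
\Psi_T(k_T+t)-\Psi_T(k_T)\to F(t):=xt+\lambda(\varphi(t)-\varphi(0)).
$$
The derivative of $F$ is periodic and takes both signs on sets of positive measure. So there are $t_1<t_2<t_3<t_4$ with $F(t_1)>F(t_2)$ and $F(t_3)<F(t_4)$. For large $T$, the minimum of $\Psi_T$ on $[k_T+t_1,k_T+t_4]$ is then strictly below both endpoint values. This gives a local maximum of $\hat J_T^*$ within $O(1)$ of $k_T$.

Suppose $\lambda<\lambda_c$. Then $1-\lambda\rho_+>0$, so (6) and (24) place all fixed points within $O(\ell_T)$ of $\zeta_T$. By (19), $\min\Psi_T=\Psi_T(\zeta_T)+o(\ell_T)$, and a fixed point with $\lambda G_T'(z)=1+x$ loses $\ell_T(f(x)+o(1))$. Every $x\in(-\lambda\rho_+,\lambda\rho_-)$ is approached by local maxima. Since $f$ is convex, its supremum on this interval is its larger endpoint value. This proves part (i).

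Suppose $\lambda>\lambda_c$. Now $x=-1$ is allowed. For every $g\in(g_-,g_+)$, the choice $k_T=\lfloor gT\rfloor$ gives a local maximum of value $gT+O(1)$. On the other hand, (12) and Theorem 1 put the value of every fixed point in $[g_-T-C\ell_T,\,g_+T]$. Hence $\Gamma_T/T\to g_+-g_-$.

The same construction gives local maxima on both sides of $y^{(0)}$, at distance $O(1)$. The mean of an inner optimal policy is nondecreasing in $y$, because $W_T(s_0,z)-z^2$ is concave. At a local maximum this mean equals $y$. The iterates therefore cannot cross a local maximum, which completes part (ii). ∎

### A.6 Proof of Theorem 6

Let $O_T$ be the set of state rewards for which some compact interval $[y_1,y_2]$ satisfies
$$
\max\{\hat J_T^*(y_1),\hat J_T^*(y_2)\}<\max_{[y_1,y_2]}\hat J_T^*<J_T^*-\varepsilon_T\sqrt{T/\log T}.
$$
This set is open, and $\Gamma_T>\varepsilon_T\sqrt{T/\log T}$ on it.

Rational rewards satisfying Assumption 1 are dense and are lattice. For each of them, after normalization, apply the construction of A.5 with a small fixed $x>0$. This choice is allowed for every $\lambda$. By (19), the resulting local maximum loses at least $c\ell_T$, so the reward lies in $O_T$ for all large $T$.

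Hence $\bigcup_{T\ge T_0}O_T$ is open and dense for every $T_0$, and the intersection of these sets is residual. Since $N\ge3$, the lattice rewards and those violating Assumption 1 lie in countably many hyperplanes. Removing them leaves a residual set. ∎
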